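\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{R^{\rm Adv}}
\newcommand{\Grad}{R^{\rm Grad}}
\newcommand{\DAT}{R^{\rm DAT}}
\newcommand{\Mix}{R^{\rm Mix}}
\newcommand{\uMix}{R^{\rm uMix}}
\newcommand{\Const}{R^{\rm Const}}
\newcommand{\Norm}{R^{\|\cdot\|}}
\newcommand{\ol}{\overline}

\title{MixUp as Euclidean Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MixUp is known to be equivalent to directional adversarial training (DAT), which moves an example towards a random partner without changing its label. DAT, however, involves no worst-case perturbation. We prove that it nevertheless emulates a true adversary. For a broad class of input distributions and for every labeling, the optimal risk of MixUp with coefficient $\lambda$ agrees, up to a dimension-free factor, with the optimal risk against a Euclidean adversary of radius $(1-\lambda)/\lambda$. The class includes arbitrary independent log-concave features and well-conditioned correlated features confined to a box. The implication from MixUp to robustness also covers multimodal densities on a box. No assumption is made on the model, and no Taylor approximation is used. We then show that label-blind individualized policies cannot extend the equivalence to other norms: the unavoidable loss in radius is the Banach--Mazur distance to Euclidean space, and MixUp attains it. Finally, log-concavity alone is not enough, since the two risks can then differ by a factor of order $\sqrt d$.
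\end{abstract}

\section{Introduction}

Models of high capacity are commonly regularized by training them on inputs that do not occur in the data. Two ways of producing such inputs have been especially influential.

The first is adversarial training \cite{goodfellow,madry}, where each example is replaced by its most damaging perturbation within a ball. Its objective has a clear meaning, but requires a maximization for every example and every model.

The second is MixUp \cite{mixup}, which interpolates two examples and their labels and requires no maximization. Archambault, Mao, Guo and Zhang \cite{dat} connected the two. They proved that MixUp, and its generalization Untied MixUp, have the same expected loss as directional adversarial training (DAT), in which the input moves towards a random partner and the label stays fixed. But the perturbation in DAT is drawn without looking at the model or at the label. Two questions therefore remain.
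\begin{enumerate}
\item Does DAT, and hence MixUp, emulate a worst-case adversary? If so, which one?
\item Can a policy tailored to each pair, as proposed at the end of \cite{dat}, emulate adversaries that MixUp cannot?
\end{enumerate}

Earlier work on Question 1 is mostly perturbative. Zhang et al.\ \cite{zhang21} bound a Taylor approximation of the adversarial loss by one of the MixUp loss, for logistic regression and certain ReLU networks. Carratino et al.\ \cite{carratino} obtain a Jacobian penalty from a similar expansion. Such expansions are hard to justify for general models, since MixUp moves a standardized $d$-dimensional input by a distance of order $(1-\lambda)\sqrt d$. Chidambaram et al.\ \cite{chidambaram} study the margin of the exact MixUp minimizer under conditions on the segments between classes. For Gaussian noise, randomized smoothing \cite{cohen} turns accuracy under noise into robustness, and Gaussian noise has been used to learn robust classifiers under log-concave inputs \cite{lv,lmv}. The noise in MixUp, however, is the data itself. Its density may have hard walls, such as the faces of the pixel cube, and the smoothing argument then loses a factor $\sqrt d$ in radius.

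We answer Question 1 by a two-sided comparison of optimal risks, shown in Figure \ref{fig}. The adversary is Euclidean in standardized coordinates. The constants do not depend on the dimension, the labeling, the number of classes or $\lambda$. The main step moves derivatives from an example to its partner, using a coordinate mask that vanishes where the partner meets a wall.

\begin{figure}[ht]
\[
\boxed{\text{MixUp}}
\ \stackrel{\text{Theorem 3}}{\longleftrightarrow}\
\boxed{\text{DAT}}
\ \stackrel{\text{Theorems 1, 2}}{\longleftrightarrow}\
\boxed{\text{Gradient penalty}}
\ \stackrel{\text{Lemma 1}}{\longleftrightarrow}\
\boxed{\ell_2\text{ adversary}}
\]
\caption{\label{fig} Four optimal risks that agree up to dimension-free factors.}
\end{figure}

For policies that do not look at labels, we answer Question 2 in the negative. For every norm there is a Gaussian input law on which no such policy improves on MixUp by more than a dimension-free factor. This complements known limits on the certificates of randomized smoothing \cite{blum,yang} with a statement about the risks themselves.

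We also construct a log-concave distribution on which the equivalence fails. This failure cannot occur with Gaussian noise.

All proofs are given in the Supplementary Materials.

\section{MixUp as Euclidean Adversarial Training}

\subsection{Classification Models and Adversarial Risk}

Let $(X,Y)$ be a random example in $\R^d\times{\cal Y}$, with ${\cal Y}$ finite. The law $\mu$ of $X$ has a density $\rho$. A \emph{labeling} is a conditional law of $Y$ given $X$; it may be noisy and arbitrarily irregular. A \emph{model} is any Borel map $F:\R^d\to{\cal Y}$. We use the zero-one loss, which is target-linear in the sense of \cite{dat} once it is extended linearly to mixed labels.

We write $|\cdot|$ for the Euclidean norm, $e_y$ for the one-hot vector of $y$, and $\ol a$ for $1-a$. The letters $c$ and $C$ denote positive absolute constants whose values may change. A risk written without a model denotes its infimum over all models.

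The \emph{adversarial risk} at radius $\varepsilon$ is
\[
\Adv_\varepsilon(F):=\Pr\left[F(X+v)\ne Y\text{ for some }v\text{ with }|v|<\varepsilon\right].
\]
Thus $\Adv_\varepsilon$ is the adversarial Bayes risk studied in \cite{bhagoji,pydi}. We will reach it through the \emph{gradient-penalized risk}
\[
\Grad_\varepsilon:=\inf_g\left\{\E|e_Y-g(X)|^2+\varepsilon^2\,\E|\nabla g(X)|^2\right\},
\]
where $g:\R^d\to\R^{\cal Y}$ is bounded and Lipschitz and $|\nabla g|^2:=\sum_y|\nabla g_y|^2$.

\begin{lem}\label{lem:grad}
We always have $\Grad_\varepsilon\le 3\Adv_\varepsilon$. If $\rho(x)e^{-|x|^2/(4\varepsilon^2)}$ is log-concave, then $\Adv_\varepsilon\le 40\Grad_\varepsilon$. In particular, if $\mu$ is log-concave, then $\Adv_{L\varepsilon}\le120L^2\Adv_\varepsilon$ for all $L\ge1$.
\end{lem}

This lemma combines two standard tools, randomized smoothing and the Brascamp--Lieb inequality. It is in the spirit of the description of adversarial training as perimeter regularization \cite{bungert}.

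\subsection{MixUp and DAT}

Let $(W,Y')$ be an independent copy of $(X,Y)$; we call $W$ the \emph{partner}. Fix $\lambda\in[1/2,1)$ and put
\[
t:=\ol\lambda/\lambda\in(0,1],\qquad Z:=\lambda X+\ol\lambda W=\lambda(X+tW).
\]
The population risks of DAT, and of Untied MixUp with label weight $\gamma$, are
\[
\DAT_\lambda(F):=\Pr[F(Z)\ne Y],\qquad
\uMix_{\lambda,\gamma}(F):=\gamma\Pr[F(Z)\ne Y]+\ol\gamma\Pr[F(Z)\ne Y'].
\]
MixUp is the tied case, $\Mix_\lambda:=\uMix_{\lambda,\lambda}$.

Some condition on $\mu$ is needed to compare these risks with $\Adv$. For instance, if $\mu$ is concentrated near a generic finite set and $\lambda>1/2$, then $Z$ identifies the location of $X$, however close two opposite labels are. For $\kappa\ge1$, we call $\mu$ \emph{$\kappa$-regular} if it belongs to one of the following two families.

\medskip
\noindent{\bf Interacting features.} The density is proportional to $e^{-H}$ on a box $I_1\times\dots\times I_d$ and is zero outside. The intervals $I_i$ may be unbounded. Here $H\in C^2(\R^d)$ satisfies $\|\nabla^2H\|_{\rm op}\le\kappa$, and each feature $X_i$ has a marginal density at most $1$. The function $H$ need not be convex.

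\medskip
\noindent{\bf Independent features.} The features are independent and log-concave, each with variance $1$. No smoothness is required, and we may take $\kappa=1$.

\medskip
We call $\mu$ \emph{strongly $\kappa$-regular} if it belongs to the second family, or to the first with $\nabla^2H\succeq I/\kappa$.

The optimal risks of MixUp and DAT are unchanged by invertible affine maps of the input. Our results therefore apply also to $AX+b$, with perturbations measured by $|A^{-1}v|$. For a general Gaussian this is the Mahalanobis norm, so the emulated adversary is weak in directions of small variance.

\subsection{Relationship between DAT and Adversarial Training}

Our main result says that a small DAT risk cannot be achieved unless robust classification is possible.

\begin{thm}\label{thm:sound}
Let $\mu$ be $\kappa$-regular and let $\varepsilon=t/\sqrt{2\kappa}$. For every labeling and every model $F$,
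\[
\Adv_\varepsilon\le C\,\DAT_\lambda(F).
\]
\end{thm}

For interacting features on all of $\R^d$, the laws of $W$ and $W+v$ are close whenever $|v|\ll\kappa^{-1/2}$. Voting over partners, as in MixUp inference \cite{pang}, then gives a bound of this kind by the usual smoothing argument. That argument breaks down in the presence of walls. If $W$ is uniform on $[0,1]^d$ and $v=(1,\dots,1)/\sqrt d$, the two laws overlap in mass at most $e^{-\sqrt d}$. Theorem \ref{thm:sound} avoids this loss by using the randomness of $X$ together with that of $W$.

The robust classifier can be obtained from the model without using labels.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:sound}, for every model $F$ and every $\delta>0$ there is a model $h$, depending only on $F,\mu,\lambda,\kappa$ and $\delta$, such that
$\Adv_\varepsilon(h)\le C\,\DAT_\lambda(F)+\delta$ for all labelings.
\end{cor}

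Theorem \ref{thm:sound} also covers random policies. By \cite[Theorem 4]{dat}, the risk of any Untied MixUp scheme, including MixUp with a Beta policy, equals $\int\DAT_\lambda(F)\,dP^{\rm DAT}(\lambda)$ for an adversarial policy $P^{\rm DAT}$. It is therefore at least
$c\int_{[1/2,1)}\Adv_{t(\lambda)/\sqrt{2\kappa}}\,dP^{\rm DAT}(\lambda)$.

The converse says that DAT asks for no more than robustness does.

\begin{thm}\label{thm:complete}
Let $\mu$ be strongly $\kappa$-regular. For every labeling, $\DAT_\lambda\le C\,\Adv_{\sqrt\kappa\,t}$. Consequently,
\[
\frac1{C\kappa}\Adv_t\le\DAT_\lambda\le C\kappa\,\Adv_t .
\]
\end{thm}

Thus a random step of length about $t\sqrt d$ towards another example is worth a worst-case step of length $t$. By Lemma \ref{lem:grad}, the same comparison holds with $\Grad_t$. This gives a rigorous form, at the level of optimal risks, to the gradient-penalty interpretation of \cite{carratino,zhang21}.

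\subsection{Relationship between Untied MixUp and Adversarial Training}

We now restore label mixing. Let $\Const:=1-\max_y\Pr[Y=y]$ be the error of the best constant model.

\begin{lem}\label{lem:untied}
For every $\mu$, every labeling and every $\gamma\in[1/2,1]$,
\[
\max\left\{\tfrac12\DAT_\lambda,\ \ol\gamma\Const\right\}\le\uMix_{\lambda,\gamma}\le2\DAT_\lambda+8\ol\gamma\Const .
\]
\end{lem}

An isoperimetric inequality absorbs the second term when $\ol\gamma\le\ol\lambda$.

\begin{thm}\label{thm:mix}
Let $\mu$ be strongly $\kappa$-regular and let $\gamma\in[\lambda,1]$. For every labeling,
\[
\frac1{C\kappa}\Adv_t\le\uMix_{\lambda,\gamma}\le C\kappa\,\Adv_t .
\]
In particular, this holds for $\Mix_\lambda$.
\end{thm}

The tied weight is, up to a constant factor, the strongest label mixing with this property. If $Y$ records whether $X_1$ exceeds its median, then $\Adv_t\le2t$ while $\uMix_{\lambda,\gamma}\ge\ol\gamma/2$. The equivalence therefore fails when $\ol\gamma\gg\ol\lambda$.

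Lemma \ref{lem:untied} also shows why the upper bound needs an assumption such as convexity. For two well-separated classes of equal mass, $\Adv_t$ is negligible but $\Mix_\lambda\ge\ol\lambda/2$.

\section{Limits of the Equivalence}

\subsection{Individualized Policies and Other Norms}

A \emph{label-blind scheme} is any random rule that produces an observation $Z$ from $X$, with $Z$ and $Y$ conditionally independent given $X$. It may know $\mu$, choose its partners according to $X$, use several partners, and assign a different coefficient to each pair or each coordinate. Its risk is $R^Z:=\inf_F\Pr[F(Z)\ne Y]$.

Let $\|\cdot\|$ be any norm on $\R^d$, and let $\Norm_\varepsilon$ be the optimal adversarial risk in that norm. Choose linear coordinates in which
\[
\|v\|\le|v|\le\Delta\|v\|
\]
with $\Delta$ as small as possible. Then $\Delta$ is the Banach--Mazur distance to Euclidean space. For $\ell_p$ it equals $d^{|1/2-1/p|}$.

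\begin{thm}\label{thm:norm}
In these coordinates let $X$ be standard Gaussian, and let $t\in(0,1]$ and $\varepsilon=t/\Delta$. Suppose that a label-blind scheme satisfies
\begin{equation}\label{eq:emulate}
A^{-1}\Norm_\varepsilon\le R^Z\le A\,\Norm_{L\varepsilon}
\end{equation}
for all binary labelings. Then $L\ge c\,t^2A^{-4}\Delta$. On the other hand, for $\lambda=1/(1+t)$, both $\DAT_\lambda$ and $\Mix_\lambda$ satisfy (\ref{eq:emulate}) in place of $R^Z$, with $A=C$ and $L=\Delta$.
\end{thm}

For fixed $t$ and $A$, the best possible $L$ is thus of order $\Delta$. In particular, every label-blind scheme loses a factor of order $\sqrt d$ against an $\ell_\infty$ adversary. To do better, an individualized policy has to consult the labels, directly or through the model. The optimal-transport attacks of \cite{bhagoji,pydi} are of that kind.

\subsection{General Log-Concave Inputs}

The proof of Lemma \ref{lem:grad} shows that Gaussian noise emulates the Euclidean adversary for every log-concave $\mu$. This is false for MixUp.

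\begin{thm}\label{thm:counter}
For every sufficiently large even $d$, there are a log-concave law on $\R^d$ with identity covariance, a binary labeling and a coefficient $\lambda$ such that $\Adv_t>0$ and
\[
\max\left\{\DAT_\lambda,\ \Mix_\lambda\right\}\le\frac{C}{\sqrt d}\,\Adv_t .
\]
\end{thm}

The support in this example has curved walls. They make one feature of the partner predictable from its other features. In the region that matters for the label, a model can read those other features from $Z$ and subtract the perturbation. Hence the box in Theorem \ref{thm:sound} cannot be replaced by an arbitrary convex body.

\section{Concluding Remarks}

For strongly regular inputs, MixUp, DAT, gradient penalization and Euclidean adversarial training have the same optimal risk up to dimension-free factors. Label-blind policies cannot achieve this for norms far from Euclidean.

These statements concern population risks and do not address optimization or finite samples. Corollary \ref{cor} derives a robust classifier from a trained model; it does not say that the model itself is robust. The upper bounds are proved only for a deterministic $\lambda$. Finally, the risks in Theorem \ref{thm:counter} are very small. We do not know whether a $d^{o(1)}$ equivalence holds for all isotropic log-concave inputs once a small additive error is allowed.

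\begin{thebibliography}{99}\small
\bibitem{ader} O.~B. Ader. An affine invariant of convex regions. \emph{Duke Math. J.}, 4, 1938.
\bibitem{dat} G.~P. Archambault, Y.~Mao, H.~Guo, and R.~Zhang. MixUp as directional adversarial training. arXiv:1906.06875, 2019.
\bibitem{abbn} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.}, 17, 2004.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bakryledoux} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.
\bibitem{bhagoji} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{blum} A.~Blum, T.~Dick, N.~Manoj, and H.~Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 21, 2020.
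\bibitem{bobkov} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24, 1996.
\bibitem{bh} S.~Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25, 1997.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{bungert} L.~Bungert, N.~Garc\'ia Trillos, and R.~Murray. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 12, 2023.
\bibitem{carratino} L.~Carratino, M.~Ciss\'e, R.~Jenatton, and J.-P. Vert. On Mixup regularization. \emph{JMLR}, 23, 2022.
\bibitem{chidambaram} M.~Chidambaram, X.~Wang, Y.~Hu, C.~Wu, and R.~Ge. Towards understanding the data dependency of Mixup-style training. In \emph{ICLR}, 2022.
\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
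\bibitem{goodfellow} I.~Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.
\bibitem{lmv} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem{lv} J.~Lange and A.~Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem{pang} T.~Pang, K.~Xu, and J.~Zhu. Mixup inference: Better exploiting Mixup to defend adversarial attacks. In \emph{ICLR}, 2020.
\bibitem{pydi} M.~S. Pydi and V.~Jog. Adversarial risk via optimal transport and optimal couplings. In \emph{ICML}, 2020.
\bibitem{yang} G.~Yang, T.~Duan, J.~E. Hu, H.~Salman, I.~Razenshteyn, and J.~Li. Randomized smoothing of all shapes and sizes. In \emph{ICML}, 2020.
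\bibitem{mixup} H.~Zhang, M.~Cisse, Y.~N. Dauphin, and D.~Lopez-Paz. mixup: Beyond empirical risk minimization. In \emph{ICLR}, 2018.
\bibitem{zhang21} L.~Zhang, Z.~Deng, K.~Kawaguchi, A.~Ghorbani, and J.~Zou. How does Mixup help with robustness and generalization? In \emph{ICLR}, 2021.
\end{thebibliography}

\clearpage
\section*{Supplementary Materials}

For an observation $T$, let $B(T)$ be the smallest error probability in predicting $Y$ from $T$, and let $m(T):=\E|e_Y-\E[e_Y\mid T]|^2$. A probability vector $p$ satisfies $1-\max_yp_y\le1-\sum_yp_y^2\le2(1-\max_yp_y)$, so
\begin{equation}\label{eq:mmse}
B(T)\le m(T)\le2B(T).
\end{equation}
Predicting $e_Y$ by $\E[g(X)\mid T]$ shows that, for every $g$,
\begin{equation}\label{eq:split}
m(T)\le2\E|e_Y-g(X)|^2+2\sum_y\E\Var(g_y(X)\mid T).
\end{equation}
We use the Brascamp--Lieb inequality \cite{bl} in the following form. If $\pi$ is a probability density and $\pi(x)e^{\alpha|x|^2/2}$ is log-concave for some $\alpha>0$, then $\Var_\pi u\le\alpha^{-1}\E_\pi|\nabla u|^2$.

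\subsection*{Proof of Lemma \ref{lem:grad}}

Given a model $h$, let $A_y$ be the set of $x$ such that $h=y$ on the open $\varepsilon$-ball around $x$. These sets are closed, their mutual distances are at least $2\varepsilon$, and $\Adv_\varepsilon(h)=\Pr[X\notin A_Y]$. Put $g_y(x):=(1-{\rm dist}(x,A_y)/\varepsilon)_+$. At each point at most one $g_y$ is positive. On $A_y$ we have $g=e_y$, and hence $\nabla g=0$ almost everywhere. Therefore
\begin{equation}\label{eq:g}
\E|e_Y-g(X)|^2\le2\Adv_\varepsilon(h),\qquad
\sum_y\E|\nabla g_y(X)|^k\le\varepsilon^{-k}\Adv_\varepsilon(h)\quad(k=1,2).
\end{equation}
This proves the first claim.

For the second, let $T=X+\varepsilon G$ with $G$ an independent standard Gaussian vector. The law of $X$ given $T$ satisfies the Brascamp--Lieb inequality with $\alpha=1/(2\varepsilon^2)$. By (\ref{eq:mmse}) and (\ref{eq:split}), $B(T)\le4\Grad_\varepsilon$.

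Let $F$ attain $B(T)$, let $h(x)$ be a most likely value of $F(x+\varepsilon G)$, and put $p(x,y):=\Pr[F(x+\varepsilon G)\ne y]$. Shifting $x$ by less than $\varepsilon$ changes $p$ by at most the total variation distance between $N(0,1)$ and $N(1,1)$, which is below $0.4$. So $p(x,y)\le0.1$ implies $h=y$ on the whole ball around $x$. Markov's inequality gives $\Adv_\varepsilon(h)\le10B(T)\le40\Grad_\varepsilon$.

The last claim follows from $\Grad_{L\varepsilon}\le L^2\Grad_\varepsilon$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:sound}}

For a smooth density $e^{-U}$ on $\R^d$ and a vector field $a$, let $\nabla^*a:=\nabla U\cdot a-{\rm div}\,a$. Integration by parts gives $\E[u\,\nabla^*a]=\E[\nabla u\cdot a]$ and the Bochner identity
\begin{equation}\label{eq:bochner}
\E(\nabla^*a)^2=\E\Big[\sum_{i,j}\partial_ia_j\,\partial_ja_i+a^{\rm T}(\nabla^2U)a\Big].
\end{equation}
These hold for smooth compactly supported $a$. By a cutoff, they extend to smooth $a$ and $u$ for which $a$, $\nabla a$, $a^{\rm T}(\nabla^2U)a$, $u$ and $\nabla u$ are bounded.

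\paragraph{Step 1: Reduction to smooth densities with a mask.}
We claim that it suffices to treat $\rho=e^{-U}$ on $\R^d$, where
\[
U(x)=H(x)+\sum_iV_i(x_i),
\]
all terms are smooth, each $V_i$ is convex, $\|\nabla^2H\|_{\rm op}\le\kappa$, and there are $D_i\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:mask}
0\le D_i\le C,\qquad \E D_i(W_i)=1,\qquad \E\left[D_i'(W_i)^2+V_i''(W_i)D_i(W_i)^2\right]\le C.
\end{equation}
For a fixed labeling, both risks in the theorem are continuous in $\mu$ under total variation. So we need only approximate a regular $\mu$ by laws of this form.

\emph{Interacting features.} The points within $1/4$ of the endpoints of $I_i$ have probability at most $1/2$. Hence there is a smooth $\chi_i:\R\to[0,1]$, compactly supported in $I_i$, with $|\chi_i'|\le8$ and $\E\chi_i(W_i)>1/3$. Restrict $\mu$ to a large bounded box $\prod_iJ_i$, where $J_i$ contains the support of $\chi_i$, and mollify $H$. Then replace the constraint $x_i\in J_i$ by a potential $V_i$ that is a large multiple of a smooth convex function vanishing exactly on $J_i$ and growing quadratically. By dominated convergence, the resulting law can be made arbitrarily close to $\mu$. Under this law put $D_i:=\chi_i/\E\chi_i(W_i)$. Since $V_i''D_i^2=0$, (\ref{eq:mask}) holds.

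\emph{Independent features.} Convolve each marginal with a narrow Gaussian. We obtain $H=0$ and smooth log-concave marginals $q_i=e^{-V_i}$ with variances in $[1,2]$, so that $c\le\sup q_i\le1$. Let $Q_i$ be the distribution function. Fix a nonzero smooth $\theta\ge0$ supported in $[1/4,3/4]$, and put $\chi_i:=\theta(Q_i)/q_i$. The function $q_i\circ Q_i^{-1}$ is concave \cite{bobkov}, so $q_i\ge\frac14\sup q_i$ on the support of $\chi_i$. Thus $\chi_i\le C$ and $\E\chi_i(W_i)\ge\int\theta$. In one dimension $\nabla^*\chi_i=-\theta'(Q_i)$, so (\ref{eq:bochner}) gives $\E[\chi_i'^2+V_i''\chi_i^2]=\int\theta'^2$. Again $D_i:=\chi_i/\E\chi_i(W_i)$ satisfies (\ref{eq:mask}).

\paragraph{Step 2: A function of $X$ that can be read from $X+tW$ is close to a smooth function.}
Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. We prove that for every $f\in L^2(\mu)$ and every bounded Borel $\phi$,
\begin{equation}\label{eq:key}
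\inf_{\psi\in C_c^\infty}\left\{\|f-\psi\|_2^2+\varepsilon^2\|\nabla\psi\|_2^2\right\}\le C\,\E\big(f(X)-\phi(X+tW)\big)^2 .
\end{equation}
Both sides are continuous in $f$, and the right side is continuous in $\phi$, in the respective $L^2$ norms. The nonnegative operator ${\cal L}:=\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{bgl}, so $(1+\varepsilon^2{\cal L})C_c^\infty$ is dense in $L^2(\mu)$. We may therefore assume that $\phi\in C_c^\infty$ and that $f=\psi+\varepsilon^2{\cal L}\psi$ with $\psi\in C_c^\infty$. The left side of (\ref{eq:key}) is then at most
\[
S:=\varepsilon^4\|{\cal L}\psi\|_2^2+\varepsilon^2\|\nabla\psi\|_2^2=\varepsilon^2\,\E[f(X)\,{\cal L}\psi(X)].
\]

Define the masked field
\[
b(x,w):=\big(D_i(w_i)\,\partial_i\psi(x)\big)_{i=1}^d ,
\]
and let $\nabla_x^*b$ and $\nabla_w^*b$ denote $\nabla^*$ applied in each variable. We have three identities:
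\begin{align*}
\E[f(X)\,\nabla_x^*b]&=\E[f(X)\,{\cal L}\psi(X)],\\
\E[f(X)\,\nabla_w^*b]&=0,\\
\E[\phi(X+tW)\,\nabla_x^*b]&=\E[\nabla\phi(X+tW)\cdot b]=t^{-1}\E[\phi(X+tW)\,\nabla_w^*b].
\end{align*}
The first uses $\E D_i(W_i)=1$, and the others are integrations by parts. (Fields that leave a sum of independent variables unchanged are also used in \cite{abbn}.) Together they give
\begin{equation}\label{eq:S}
S=\E\Big[\big(f(X)-\phi(X+tW)\big)\Big(\varepsilon^2\nabla_x^*b-\frac{\varepsilon^2}{t}\nabla_w^*b\Big)\Big].
\end{equation}

It remains to bound the two divergences. Applying (\ref{eq:bochner}) to $\nabla\psi$ yields
\[
\E\Big[\sum_{i,j}(\partial_{ij}\psi)^2+\sum_iV_i''(\partial_i\psi)^2\Big]\le\|{\cal L}\psi\|_2^2+\kappa\|\nabla\psi\|_2^2 .
\]
Applying (\ref{eq:bochner}) in $x$ for fixed $w$, we therefore obtain
\begin{align*}
\E(\nabla_x^*b)^2&=\E\Big[\sum_{i,j}D_iD_j(\partial_{ij}\psi)^2+\sum_iD_i^2V_i''(X_i)(\partial_i\psi)^2+b^{\rm T}\nabla^2H(X)\,b\Big]\\
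&\le C\left(\|{\cal L}\psi\|_2^2+\kappa\|\nabla\psi\|_2^2\right).
\end{align*}
This is where the form of $U$ matters: the uncontrolled part of its Hessian is diagonal, as is the mask. Applying (\ref{eq:bochner}) in $w$ for fixed $x$, and using (\ref{eq:mask}) and the independence of $X$ and $W$,
\[
\E(\nabla_w^*b)^2=\E\Big[\sum_i\big(D_i'^2+V_i''(W_i)D_i^2\big)(\partial_i\psi)^2+b^{\rm T}\nabla^2H(W)\,b\Big]\le C\kappa\|\nabla\psi\|_2^2 .
\]
Since $\kappa\varepsilon^2=t^2/2\le1/2$, the second factor in (\ref{eq:S}) has second moment at most $CS$. The Cauchy--Schwarz inequality now gives (\ref{eq:key}).

\paragraph{Step 3: Conclusion.}
Apply (\ref{eq:key}) to $f_y(x):=\Pr[Y=y\mid X=x]$ and $\phi_y(z):={\bf 1}\{F(\lambda z)=y\}$, and sum over $y$. With $f=(f_y)_y$, the vector $e_Y-f(X)$ has mean zero given $(X,W)$. Hence
\[
\Grad_\varepsilon\le\E|e_Y-f(X)|^2+C\,\E|f(X)-e_{F(Z)}|^2\le C\,\E|e_Y-e_{F(Z)}|^2=2C\,\DAT_\lambda(F).
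\]
Finally, $1/(2\varepsilon^2)=\kappa/t^2\ge\kappa$, so $\rho(x)e^{-|x|^2/(4\varepsilon^2)}$ is log-concave. Lemma \ref{lem:grad} completes the proof. \hfill$\Box$

\subsection*{Proof of Corollary \ref{cor}}

Let $\widehat Y:=F(\lambda X+\ol\lambda W')$, where $W'$ is a fresh partner. This defines a labeling from $F$, $\mu$ and $\lambda$ alone. By Theorem \ref{thm:sound}, some model $h$ has adversarial risk at most $C\Pr[F(Z)\ne\widehat Y]+\delta$ for this labeling. For any other labeling $Y$, we have $\Pr[\widehat Y\ne Y]=\DAT_\lambda(F)$, and hence $\Pr[F(Z)\ne\widehat Y]\le2\DAT_\lambda(F)$. Replacing $\widehat Y$ by $Y$ increases the adversarial risk of $h$ by at most $\Pr[\widehat Y\ne Y]$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:complete}}

We show that every bounded Lipschitz function $u$ satisfies
\begin{equation}\label{eq:poinc}
\E\Var(u(X)\mid X+tW)\le C\kappa t^2\,\E|\nabla u(X)|^2 .
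\end{equation}
Then (\ref{eq:mmse}), (\ref{eq:split}) and Lemma \ref{lem:grad} give $\DAT_\lambda\le C\Grad_{\sqrt\kappa t}\le3C\Adv_{\sqrt\kappa t}$. The two-sided bound follows from Theorem \ref{thm:sound} and the last claim of Lemma \ref{lem:grad}.

\emph{Interacting features.} Given $X+tW=z$, the density of $X$ is proportional to $\rho(x)\rho((z-x)/t)$. The Brascamp--Lieb inequality applies with $\alpha=1/(\kappa t^2)$ and proves (\ref{eq:poinc}).

\emph{Independent features.} Let $q$ be a log-concave density on $\R$ with variance $1$, translated so that its mode is $0$. Let $\pi$ be a probability density equal to $q$ times a log-concave function, and let $\Pi$ be its distribution function. We claim that wherever $\pi(w)>0$,
\begin{equation}\label{eq:hazard}
\min\{\Pi(w),1-\Pi(w)\}\le4r\,\pi(w),\qquad r:=|w|+26 .
\end{equation}
By reflection, assume $w\ge0$. Unit variance implies $q(0)\ge1/\sqrt{12}$, and unimodality implies $q(-26)\le1/26$. So $q(w-r)\le e^{-2}q(0)$. Also $q(w+r)\le q(2w)\le q(w)^2/q(0)$. Thus $q(w-r)q(w+r)\le e^{-2}q(w)^2$. This inequality is preserved under multiplication by a log-concave function, so one of $\pi(w\pm r)$ is at most $\pi(w)/e$. Suppose it is $\pi(w+r)$; the other case is symmetric.

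If $\pi\le e\pi(w)$ on $[w,w+r]$, then log-concavity gives
\[
1-\Pi(w)\le er\pi(w)+\pi(w)\int_r^\infty e^{-s/r}ds\le4r\pi(w).
\]
Otherwise, log-concavity gives $\pi(w-s)\le e^{-s/r}\pi(w)$ for all $s\ge0$, so $\Pi(w)\le r\pi(w)$. This proves (\ref{eq:hazard}).

Let $v$ be bounded and Lipschitz and vanish at the median of $\pi$. Integrating by parts on each side of the median gives $\int v^2\pi\le2\int|vv'|\min\{\Pi,1-\Pi\}$. By Cauchy--Schwarz and (\ref{eq:hazard}),
\begin{equation}\label{eq:hardy}
\Var_\pi v\le64\int(|w|+26)^2\,v'(w)^2\,\pi(w)\,dw .
\end{equation}

Now translate each feature so that its mode is $0$. Then $\E W_i^2\le4$, since the mean of a unimodal law is within $\sqrt3$ standard deviations of its mode. Given $X+tW=z$, the $W_i$ are independent, with densities proportional to $q_i(w)q_i(z_i-tw)$. Apply the Efron--Stein inequality and then (\ref{eq:hardy}) to $w\mapsto u(z-tw)$:
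\[
\E\Var(u(X)\mid X+tW)\le64t^2\sum_i\E\left[(|W_i|+26)^2\,(\partial_iu(X))^2\right].
\]
Since $X$ and $W$ are independent, this proves (\ref{eq:poinc}). \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:untied}}

The first lower bound holds because $\gamma\ge1/2$. When $Y\ne Y'$, every prediction costs at least $\ol\gamma$, and $\Pr[Y\ne Y']\ge\Const$. This gives the second.

For the upper bound, put $M:=\E[e_Y\mid Z]$. Apply (\ref{eq:mmse}) to the label that equals $Y$ with probability $\gamma$ and $Y'$ otherwise:
\[
\uMix_{\lambda,\gamma}\le\gamma\,\E|e_Y-M|^2+\ol\gamma\,\E|e_{Y'}-M|^2 .
\]
The first expectation is at most $2\DAT_\lambda$. The vectors $e_{Y'}$ and $M$ have the same mean, and each has total variance at most $2\Const$. So the second expectation is at most $8\Const$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:mix}}

A strongly $\kappa$-regular law satisfies Cheeger's inequality $\E|u-{\rm med}(u)|\le C\sqrt\kappa\,\E|\nabla u|$ for Lipschitz $u$. See \cite{bakryledoux} for strongly log-concave laws and \cite{bobkov,bh} for products of log-concave laws.

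Fix a model $h$ and take $g$ as in (\ref{eq:g}) with $\varepsilon=t$. Since $0\le g_y\le1$, we have $\Var g_y\le\E|g_y-{\rm med}(g_y)|$. Applying (\ref{eq:mmse}) and (\ref{eq:split}) to a constant observation,
\[
\Const\le2\E|e_Y-g(X)|^2+2\sum_y\Var g_y(X)\le\left(4+C\sqrt\kappa/t\right)\Adv_t(h).
\]
As $\ol\gamma\le\ol\lambda\le t$, we obtain $\ol\gamma\Const\le C\sqrt\kappa\,\Adv_t$. Lemma \ref{lem:untied} and Theorem \ref{thm:complete} finish the proof. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:norm}}

Inclusion of balls gives $\Norm_\varepsilon\le\Adv_t\le\Norm_{\Delta\varepsilon}$. The last assertion therefore follows from Theorems \ref{thm:complete} and \ref{thm:mix}.

For the lower bound, let $\widetilde X$ be a conditionally independent copy of $X$ given $Z$, and put
\[
M:=\E\,{\rm Cov}(X\mid Z)=\tfrac12\E(X-\widetilde X)(X-\widetilde X)^{\rm T}.
\]
Then $0\preceq M\preceq I$. Let $R^Z(\xi,s)$ be the risk of the scheme for the labeling ${\bf 1}\{\xi\cdot X>s\}$. By (\ref{eq:mmse}), the probability that $X$ and $\widetilde X$ receive different labels lies between $R^Z(\xi,s)$ and $2R^Z(\xi,s)$. Integrating in $s$,
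\begin{equation}\label{eq:coarea}
\int R^Z(\xi,s)\,ds\le\E|\xi\cdot(X-\widetilde X)|\le2\int R^Z(\xi,s)\,ds .
\end{equation}
The dual norm satisfies $|\xi|\le\|\xi\|_*\le\Delta|\xi|$. Define
\[
\alpha:=\max\{\xi^{\rm T}M\xi:|\xi|=1,\ \|\xi\|_*\le2\},\qquad
\beta:=\min\{\xi^{\rm T}M\xi:|\xi|=1,\ \|\xi\|_*\ge\Delta/2\}.
\]
Both sets are nonempty by the minimality of $\Delta$.

\paragraph{Robust directions are preserved.}
Let $|\xi|=1$ and $\|\xi\|_*\le2$. The halfspace itself has adversarial risk at most $\Pr[|\xi\cdot X-s|\le2L\varepsilon]$ at radius $L\varepsilon$. So (\ref{eq:emulate}) and (\ref{eq:coarea}) give $\E|\xi\cdot(X-\widetilde X)|\le8AL\varepsilon$. The fourth moment of $\xi\cdot(X-\widetilde X)$ is at most $C$, and H\"older's inequality yields $\alpha\le C(AL\varepsilon)^{2/3}$.

\paragraph{Some fragile direction is preserved too.}
We perturb the optimal ellipsoid, an idea that goes back to \cite{ader}. Let $q(\xi):=|\xi|^2+\xi^{\rm T}M\xi$, which lies in $[1,2]$ on the unit sphere. For every unit vector $\xi$,
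\[
\frac1{1+\alpha}\le\frac{\|\xi\|_*^2}{q(\xi)}\le\frac{\Delta^2}{1+\beta}.
\]
Indeed, the ratio is at least $2$ outside the set defining $\alpha$, and at most $\Delta^2/4$ outside the set defining $\beta$. The dual norm also has Banach--Mazur distance $\Delta$ to Euclidean space, so $\beta\le\alpha$.

Let $\zeta$ attain $\beta$. By (\ref{eq:coarea}), some $s\in[0,1]$ satisfies
\[
R^Z(\zeta,s)\le\sqrt{2\beta}\le C(AL\varepsilon)^{1/3}.
\]

\paragraph{This labeling is not robust.}
Choose $v$ with $\|v\|=\varepsilon$ and $\zeta\cdot v=\varepsilon\|\zeta\|_*\ge t/2$. Note that $|v|\le t\le1$. For $x$ in the slab $\{s-t/2<\zeta\cdot x\le s\}$, the points $x$ and $x+v$ have different labels and intersecting perturbation balls. Every model fails on at least one of them, so
\[
\Norm_\varepsilon\ge\int_{\rm slab}\min\{\rho(x),\rho(x+v)\}\,dx .
\]
The slab has Gaussian mass at least $ct$. On at least half of this mass, the component of $x$ orthogonal to $\zeta$ has nonpositive inner product with $v$. There $x\cdot v\le1$, so $\rho(x+v)\ge e^{-3/2}\rho(x)$. Thus $\Norm_\varepsilon\ge ct$.

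By (\ref{eq:emulate}), $ct\le CA(ALt/\Delta)^{1/3}$, which is the claimed bound on $L$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:counter}}

Write $d=2N+2$ and set $t:=N^{-1/2}$, $\lambda:=1/(1+t)$ and $\eta:=t/N$. Consider the convex body of points $(r,s,u,v)\in[0,1]^2\times\R^N\times\R^N$ such that
\[
|u|\le\min\{s,1-r\},\qquad |v|\le\min\{1-s,1-r\}.
\]
Give it the log-concave density proportional to $e^{-Mr}$, where $M$ will be large in terms of $N$. This law is invariant under orthogonal maps of $u$ and of $v$, and under $(s,u,v)\mapsto(1-s,v,u)$. Its coordinates are therefore uncorrelated, and standardizing them gives identity covariance. We keep the original coordinates for computation, and measure adversarial distances in the standardized ones.

As $M\to\infty$, the law of $(s,u,v)$ tends to the uniform law on the slice $r=0$. There $s$ has law ${\rm Beta}(N+1,N+1)$, with variance $1/(8N+12)$, and $u$ is uniform in the ball of radius $s$. Hence, for large $M$, the standard deviation $\sigma$ of $s$ and the slack $s-|u|$ satisfy
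\[
\sigma\ge\frac1{4\sqrt N},\qquad \E(s-|u|)\le\frac1N .
\]
Put $a:=t\sigma\in[1/(4N),t]$, $r_0:=1-\eta$ and $p:=\Pr[r>r_0]>0$. Let $Y=1$ if $r>r_0$ and $\lfloor s/a\rfloor$ is even, and $Y=0$ otherwise.

\paragraph{The adversarial risk.}
Given any value $r\in(r_0,1)$, the density of $s$ is at most $2$, and on $[\eta,1-\eta]$ it is constant and at least $1$. So for large $N$ the set $\{Y=1,\ \eta\le s\le1-\eta-a\}$ has mass at least $p/3$. The shift $s\mapsto s+a$ maps it, preserving measure, to points with label $0$. This shift has standardized length $t$, so every model fails on at least one point of each pair. Thus $\Adv_t\ge p/3$.

\paragraph{The DAT risk.}
Let $(z_r,z_s,z_u,z_v):=Z/\lambda=X+tW$ and $\widehat s:=z_s-|z_u|$. Let $F(Z)=1$ if $z_r>r_0$ and $\lfloor\widehat s/a\rfloor$ is even, and $F(Z)=0$ otherwise. We mark the coordinates of the partner by a subscript $W$.

Suppose first that $r>r_0$. Then $z_r>r_0$ and $|u|\le\eta$, so
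\[
|\widehat s-s|\le\omega:=t(s_W-|u_W|)+\eta .
\]
The variable $\omega$ is independent of $X$ and has mean at most $2\eta$. An error requires $s$ to lie within $\omega$ of a multiple of $a$. These errors have total probability at most $Cp\eta/a\le Cp/\sqrt N$.

Suppose next that $r\le r_0$. An error then requires $z_r>r_0$. The density of $r$ is proportional to $e^{-Mr}\nu(r)$, where the slice volume $\nu$ is continuous, positive and nonincreasing on $[0,1)$, and does not depend on $M$. This has two consequences. First, $r_W$ is stochastically dominated by an exponential variable of rate $M$. Second, the hazard rate of $r$ at $r_0$, divided by $M$, tends to $1$; so it is at most $2M$ for large $M$. Since the survival function of $r$ is log-concave, $\Pr[r>r_0-x]\le pe^{2Mx}$ for all $x\ge0$. Therefore
\[
\Pr[r\le r_0<z_r]\le p\left(\E e^{2Mtr_W}-1\right)\le\frac{2tp}{1-2t}\le4tp .
\]

Altogether $\DAT_\lambda\le Cp/\sqrt N$. Since $\Const\le p$ and $\ol\lambda\le t$, Lemma \ref{lem:untied} gives the same bound for $\Mix_\lambda$. \hfill$\Box$

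\end{document}
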